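# The most powerful invariant test against a high-dimensional alternative in normal regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The F-test, the principal components test and the empirical Bayes score test for the global null hypothesis in linear regression differ only in the weights they give to the sample principal components. This paper determines the best weights, and shows that no rotation-invariant test, quadratic or not, does better asymptotically. The setting is normal regression with p/n → γ ≠ 1 and explained variance of order n^{-1/2}. The covariance matrix of the covariates is unknown. Its eigenvalues are bounded below, have bounded mean and have a limiting distribution, which is otherwise arbitrary. When the signal lies in population components strictly below the threshold at which sample components become informative one by one, we find the exact asymptotic power envelope. It is attained by a test of exact level that uses only the data and the spectral profile of the alternative. When a positive fraction of the signal lies strictly above the threshold, the envelope tends to one. For one weak latent variable measured with white noise, the optimal test is a ridge test with a negative penalty, and the efficiency of the score test has a closed form.

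## 1 Introduction

Goeman, van de Geer and van Houwelingen (2006) proposed the statistic S = y′XX′y/y′y for testing that all regression coefficients vanish. They proved it locally most powerful on average over exchangeable alternatives. To understand its power against a particular alternative, they wrote it as a weighted sum over the principal components of X, with weights equal to the variances of the components. The F-test uses equal weights, and the principal components test uses weights one and zero. They argued that S should do well when latent variables drive both the covariates and the outcome, and they compared the three tests by simulation.

Two questions remain. Which weights are best? And is anything lost by using a weighted sum at all? The difficulty is that a scientific hypothesis concerns the *population* components, whereas the test must use the *sample* components, and in high dimensions these are very different. The likelihood ratio that accounts for this is an integral over the orthogonal group with a full-rank argument.

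This paper answers both questions for normal data with p proportional to n, under the conditions of Section 2. Below the threshold, all the information available to an invariant test reduces to n independent normal variables with explicit variances. The power envelope and the optimal test follow from this reduction.

Earlier work falls into three groups.

* The power of particular tests is known. Zhong and Chen (2011) treat the F-test and a version of S. Bai and Saranadasa (1996) treat the parallel problem of testing a mean.
* Weights have been optimized within families of quadratic statistics. Li et al. (2020) and Liu, Li and Lin (2022) use ridge families, and Robinson and Latimer (2025) use nonlinear shrinkage. Liu and Lin (2019) compare principal components tests for a given covariance matrix.
* Envelopes over all invariant tests are known for low-rank departures from an identity structure (Onatski, Moreira and Hallin, 2013; Johnstone and Onatski, 2020). For detecting weak components against a general covariance matrix, Dobriban (2017) optimizes over linear spectral statistics.

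The new result here is the upper bound on the power of *all* invariant tests, for a general covariance matrix and an individual direction β.

The weight function itself is the mean overlap between sample and population eigenvectors found by Ledoit and Péché (2011). Bloemendal et al. (2016) showed that a population component below the threshold leaves a trace in the sample eigenvectors. Our proof uses the eigenvector diffusion of Bru (1989), together with the idea of Bourgade and Yau (2017) of conditioning it on the eigenvalue path.

## 2 Invariant testing

Let the n rows of (X, y) be independent copies of a centred normal vector. The rows of the n × p matrix X have covariance Σ, and y = Xβ + e with e independent of X. We test H₀: β = 0 at a fixed level α ∈ (0, 1). The level must hold for every Σ and every variance of y.

Call a test *invariant* if it is unchanged when X is replaced by XO, for any orthogonal O. Every test that uses the covariates only through their inner products or Euclidean distances is invariant. Let π_n be the supremum of the power of invariant level α tests against a given alternative.

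The number π_n also limits tests that are not invariant. Averaging any test over O makes it invariant. Hence π_n is the largest average power, and also the largest minimum power, that any level α test can have over the alternatives (OΣO′, Oβ). It measures what can be achieved when the population components are unknown.

Let Σ have eigenvalues σ_j and orthonormal eigenvectors e_j. Put

$$
r^2=\frac{\beta'\Sigma\beta}{\operatorname{var}(y_1)},\qquad 
a_j=\frac{\sqrt{\sigma_j}\,e_j'\beta}{\sqrt{\beta'\Sigma\beta}},\qquad 
H_n=\frac1p\sum_j\delta_{\sigma_j},\qquad 
\nu_n=\sum_j a_j^2\delta_{\sigma_j}.
$$

The probability measure ν_n is the *profile* of the alternative. It records how the explained variance is divided over population components of different sizes. We assume the following throughout.

**(A1)** p/n → γ ∈ (0, ∞) with γ ≠ 1, and H_n → H weakly. For fixed positive constants c and C, min σ_j ≥ c and trace Σ ≤ Cp.

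**(A2)** √n r² → h ∈ (0, ∞), and ν_n → ν weakly. All ν_n are carried by a fixed compact set J ⊂ (0, ∞).

Condition (A1) allows eigenvalues of order p, and it asks for no regularity of H at the edges of its support. Below, C denotes constants that do not depend on n.

Let W = XX′/n have eigenvalues λ₁ ≥ … ≥ λ_n and orthonormal eigenvectors u₁, …, u_n. A *weighted test* rejects for large values of

$$
T_\varphi=\sum_{i=1}^n\varphi_i\,\frac{(u_i'y)^2}{y'y},
$$

where the weights depend on the eigenvalues. The score test has φ_i = λ_i. The F-test, for p < n, has φ_i = 1{λ_i > 0}. The principal components test has φ_i = 1{i ≤ k}.

Under H₀ the vector y/‖y‖ is uniform on the sphere and independent of X. We take the critical value from this conditional distribution, so the level is exact. A sequence of tests is said to have *drift* d if its power tends to Φ(Φ⁻¹(α) + d), where Φ is the standard normal distribution function.

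## 3 From population to sample components

For complex ω define

$$
\Psi(\omega)=\gamma\int\frac{\sigma^2}{|\omega-\sigma|^2}\,dH(\sigma)\in(0,\infty],\qquad 
\zeta(\omega)=\omega+\gamma\int\frac{\sigma\omega}{\omega-\sigma}\,dH(\sigma),
$$

the second whenever the first is finite. Then

$$
\operatorname{Im}\zeta(\omega)=\{1-\Psi(\omega)\}\operatorname{Im}\omega. \tag{1}
$$

Write Ψ_n and ζ_n for the same functions with (p/n, H_n) in place of (γ, H).

By Silverstein and Bai (1995), the empirical distribution of the λ_i converges weakly in probability to a law ρ. For Im z > 0, its Stieltjes transform m(z) = ∫(λ − z)⁻¹dρ(λ) satisfies ζ(−1/m(z)) = z. We need a stable form of this equation.

**Lemma 1 (Stability).** *For every z with Im z ≥ 0 there is exactly one ω = ω(z) with Im ω ≥ 0, Ψ(ω) ≤ 1 and ζ(ω) = z. The function ω(z) is continuous, and equals −1/m(z) for Im z > 0. Moreover, suppose that z_n → z, Im ω_n ≥ 0,*

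$$
\Psi_n(\omega_n)\le 1+o(1),\qquad \zeta_n(\omega_n)=z_n+o(|\omega_n|).
$$

*Then ω_n → ω(z).*

Continuity up to the real axis goes back to Silverstein and Choi (1995), and the uniqueness argument follows Biane (1997). Proofs of the numbered results are given in Section 8.

Call t > 0 *subcritical* if Ψ(t) > 1 and *supercritical* if Ψ(t) < 1. This is the threshold of Baik, Ben Arous and Péché (2005), in the general form of Bai and Yao (2012). Every atom of H is subcritical, and so is every point of an interval on which H has a density bounded away from zero. The subcritical set is open, because Ψ is lower semicontinuous.

The function 1/(t − ω(z)) maps the upper half-plane to itself and behaves like −1/z along the imaginary axis at infinity. It is therefore the Stieltjes transform of a probability measure μ_t. Put μ_ν = ∫μ_t dν(t). This measure describes how the signal is divided over the *sample* components.

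**Lemma 2 (Power of a weighted test).** *Let φ be bounded and continuous (ρ + μ_ν)-almost everywhere, with var_ρ(φ) > 0. The test with weights φ(λ_i) has drift*

$$
\frac{h\int\varphi\,d(\mu_\nu-\rho)}{\sqrt{2\operatorname{var}_\rho(\varphi)}}. \tag{2}
$$

*The same holds for weights φ_i that are bounded by a constant with probability tending to one and satisfy max_{λ_i ≤ b} |φ_i − φ(λ_i)| → 0 in probability for every b.*

Now suppose that J is subcritical, meaning that each of its points is. Then J has positive distance from the closed set {Ψ ≤ 1}, so

$$
w_\nu(\lambda)=\int\frac{|\omega(\lambda)|^2}{|\omega(\lambda)-t|^2}\,d\nu(t)
$$

is bounded and continuous. The Stieltjes transform of μ_ν is also bounded, and Stieltjes inversion gives

$$
d\mu_\nu=w_\nu\,d\rho. \tag{3}
$$

If ρ has an atom at zero, then ω(0) = 0 and w_ν(0) = 0, so (3) holds there too. Define

$$
I(\nu)=\int(w_\nu-1)^2\,d\rho .
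$$

This number is positive. Otherwise ∫(t − ω)⁻¹dν(t) = −1/ω on an open set, which would force ν = δ₀.

## 4 The power envelope

By (2), (3) and the Cauchy–Schwarz inequality, w_ν is the best weight function. The main theorem says that no other invariant test improves on it. Write m_n(z) = n⁻¹Σ_i(λ_i − z)⁻¹.

**Theorem 1 (Power envelope).** *Assume (A1) and (A2).*

*(a) If J is subcritical, then*

$$
\pi_n\to\Phi\Big(\Phi^{-1}(\alpha)+h\sqrt{I(\nu)/2}\Big).
$$

*The limit is attained by the weighted test with*

$$
\hat w_i=\int\frac{d\nu(t)}{|1+t\,m_n(\lambda_i+\mathrm i\,n^{-1/3})|^2}. \tag{4}
$$

*(b) If ν gives positive mass to the supercritical set, then π_n → 1.*

The weights (4) involve neither Σ, H, h nor the error variance. For a given profile, one test is therefore asymptotically most powerful among invariant tests for all signal strengths and all covariance matrices covered by (a).

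The upper bound in (a) rests on the following description of the data.

**Lemma 3 (Reduction to independent components).** *Let J be subcritical. There are a rescaling of y, a randomized choice of the eigenbasis u₁, …, u_n, and numbers τ with √n τ → h, for which the following holds. The joint law of the eigenvalues and the scores u_i′y is within o(1), in total variation, of the law under which the eigenvalues have their true distribution and, given the eigenvalues, the scores are independent*

$$
N\big(0,\;1+\tau w_\nu(\lambda_i)\big).
$$

The mean overlap formula does not imply this. The fine spacings of the eigenvalues might reveal which components happen to carry the most signal, or the signal in different components might be dependent in a way that a test could exploit. Lemma 3 excludes both possibilities.

When no profile is specified, the theorem gives the best guarantee over all directions.

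**Corollary 1 (Maximin power).** *Assume (A1). Suppose that J = supp H is compact and subcritical, and contains all the σ_j. Consider all Σ with these eigenvalues and all β with a given r², where √n r² → h. The maximin power of level α tests over this class tends to*

$$
\Phi\Big(\Phi^{-1}(\alpha)+h\sqrt{I(\nu^*)/2}\Big),
$$

*where ν\* minimizes I over the probability measures on J. The weights w_{ν\*}(λ_i) attain this limit.*

The result also transfers to the problem addressed by Hotelling's T².

**Corollary 2 (Testing a mean).** *Let the rows of X be independent N(θ, Σ₀), and test θ = 0 with Σ₀ unknown. Put Σ = Σ₀ + θθ′, β = Σ⁻¹θ and r² = θ′Σ⁻¹θ. If these satisfy (A1) and (A2), then Theorem 1 holds for this problem, with y in T_φ replaced by the vector of ones.*

## 5 Latent variables

Suppose that a fixed number of normal latent variables determines both the covariates and the outcome, and that the covariates carry independent measurement errors of variance one. Then H = δ₁, and ν is carried by the eigenvalues t_k = 1 + ℓ_k, where ℓ_k is the fixed strength of the k-th factor. The point 1 + ℓ is subcritical exactly when |ℓ| < √γ.

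On the positive part of the support of ρ we have, for 0 ≤ ϑ ≤ π,

$$
\omega=1+\sqrt\gamma\,e^{\mathrm i\vartheta},\qquad 
\lambda=|\omega|^2=1+\gamma+2\sqrt\gamma\cos\vartheta,\qquad 
d\rho=\frac{\gamma}{\lambda}\,\frac2\pi\sin^2\vartheta\,d\vartheta .
$$

For a single subcritical factor this gives

$$
w(\lambda)=\frac{\lambda}{(1+\ell)(\gamma+\ell)-\ell\lambda}
=\frac\lambda\gamma\sum_{j\ge0}\Big(\frac{\ell}{\sqrt\gamma}\Big)^jU_j(\cos\vartheta), \tag{5}
$$

where the U_j are the Chebyshev polynomials of the second kind. These are orthonormal for (2/π)sin²ϑ dϑ and satisfy 2cos ϑ U_j = U_{j−1} + U_{j+1}. It follows that, if subcritical factors carry fractions ν_k of the signal,

$$
I(\nu)=\sum_{k,l}\nu_k\nu_l\,\frac{(1+\ell_k)(1+\ell_l)}{\gamma-\ell_k\ell_l}.
$$

For one factor with 0 < ℓ < √γ, the drifts are as follows. The last three rows are justified in Section 6.

| Test | Drift |
|---|---|
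| Most powerful invariant test | h(1 + ℓ)/√(2(γ − ℓ²)) |
| Score test S | h(1 + ℓ)/√(2γ) |
| F-test (γ < 1) | h√((1 − γ)/(2γ)) |
| First k = o(n) principal components | 0 |

The efficiency of the score test, as a ratio of drifts, is therefore

$$
\sqrt{1-\ell^2/\gamma}.
$$

The score test beats both classical competitors throughout this range, as Goeman and colleagues expected, and it is fully efficient in the limit of a vanishing factor. Near the threshold, however, it loses most of the available information. At ℓ = 0.9√γ and α = 0.05, an alternative against which S has limiting power 0.50 can be detected with limiting power 0.98. Above the threshold the envelope is one, while the drift of S stays finite.

Formula (5) has a simple interpretation. The ridge weights λ/(λ + κ) run from the F-test, as κ ↓ 0, to the score test, as κ → ∞. Up to a constant factor, (5) is the ridge weight with the *negative* penalty

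$$
\kappa=-(1+\ell)(\gamma+\ell)/\ell .
$$

So the best test is not a compromise between F and S. It favours the large components more strongly than S does, while still using all of them.

## 6 Improving on the classical tests

For general H, expansion of the Stieltjes transforms at infinity shows that μ_t has mean t + ∫λ dρ and that ρ has variance γ∫σ²dH, provided the σ_j are bounded. In that case Lemma 2 gives

$$
d_S=\frac{h\int t\,d\nu}{\sqrt{2\gamma\int\sigma^2dH}},\qquad 
d_F=h\sqrt{\frac{1-\gamma}{2\gamma}}\quad(\gamma<1).
$$

These are the familiar power formulas (compare Zhong and Chen, 2011). Either drift can be the larger. This does not mean that every gain over the F-test must be paid for in some other direction.

**Corollary 3 (The F-test).** *Let γ < 1, let σ₀ = min supp H and let J ⊂ [σ₀, ∞) be compact. Suppose that*

$$
\gamma\int\frac{\sigma}{\sigma-\sigma_0}\,dH(\sigma)>1,
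$$

*as is the case when H has an atom at σ₀. Then there are a weight function and a number ε > 0, depending only on γ, H and J, such that the drift is at least (1 + ε)d_F for every profile on J.*

White measurement error gives such an atom whenever the number of latent variables is at most a fixed fraction, less than one, of p.

Some restriction on J is necessary. For H = δ₁, take ℓ = −γ in (5). The weights are then constant on the positive eigenvalues, so the F-test attains the envelope against a population component of variance 1 − γ. This variance is below that of the measurement error, so the case cannot arise in the model of Section 5.

**Corollary 4 (The principal components test).** *Let J be subcritical.*

*(a) A test on the first k = o(n) components has limiting power α.*

*(b) Consider the test on the components with λ_i > λ₀, where λ₀ > 0 and ρ has positive density at λ₀. There is a single weighted test with strictly larger drift against every profile on J for which this test has positive drift.*

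## 7 Discussion

Writing tests as weighted sums over principal components began as a way to compare them. In the subcritical regime these sums turn out to contain an asymptotically most powerful invariant test for every profile. The proper weights are obtained by passing the hypothesized population profile through the sampling noise, and (4) does this without estimating Σ.

The results have limits. They are asymptotic, and they assume normal data and p/n → γ ≠ 1. Theorem 1 does not cover profiles whose support reaches the critical set {Ψ = 1} without charging the supercritical set. Nor does it cover a vanishing but nonzero fraction of signal on supercritical components. The optimal weights depend on the profile, and the weights in Corollaries 1, 3 and 4 depend on H. Finally, knowledge of the coordinates, such as sparsity of β, can be exploited by tests that are not invariant. Such tests can exceed the envelope at particular alternatives, though not on average over rotations.

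## 8 Proofs

**Proof of Lemma 1.** We start with uniqueness. Suppose ω₁ ≠ ω₂ both qualify. Then ζ(ω₁) = ζ(ω₂) gives

$$
\gamma\int\frac{\sigma^2\,dH(\sigma)}{(\omega_1-\sigma)(\omega_2-\sigma)}=1 .
$$

Hence

$$
\gamma\int\Big|\frac{\sigma}{\omega_1-\sigma}-\frac{\sigma}{\bar\omega_2-\sigma}\Big|^2dH=\Psi(\omega_1)+\Psi(\omega_2)-2\le0 .
$$

So ω₁ is the conjugate of ω₂. Both lie in the closed upper half-plane, so they are equal, a contradiction.

Now take a sequence as in the last assertion. Splitting the sum at σ_j = |ω|/2 and using the Cauchy–Schwarz inequality,

$$
\Big|\frac1n\sum_j\frac{\sigma_j}{\omega-\sigma_j}\Big|\le\frac{C}{|\omega|}+\Big(\frac{C\Psi_n(\omega)}{|\omega|}\Big)^{1/2}.
$$

If |ω_n| → ∞ along a subsequence, then ζ_n(ω_n)/ω_n → 1, which contradicts z_n → z. So ω_n is bounded.

Let ω_n → ω\* along a subsequence. Weak convergence and lower semicontinuity give

$$
\Psi(\omega^*)\le\liminf\Psi_n(\omega_n)\le1. \tag{6}
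$$

In particular H has no atom at ω\*. The functions σ/(ω_n − σ) are bounded in L²(H_n) and converge locally uniformly away from ω\*. Their integrals therefore converge, and ζ(ω\*) = z. Uniqueness identifies ω\*.

For Im z > 0 the point −1/m(z) qualifies, by (1). The compactness argument just given, with H in place of H_n, yields existence for real z and continuity. □

The remaining proofs use a local law. It is of the type studied by Knowles and Yin (2017). Because it is expressed through the empirical transform m_n, it needs no regularity assumptions and has a short proof.

Take coordinates in which Σ is diagonal. The columns of X are then √σ_j Z_j, with Z₁, …, Z_p independent standard normal n-vectors. Put

$$
f=\sum_ja_jZ_j=\frac{X\beta}{\sqrt{\beta'\Sigma\beta}}.
$$

By the standard bounds for Gaussian matrices (Davidson and Szarek, 2001), there is c₀ > 0 such that, outside an event of exponentially small probability,

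$$
\text{all nonzero }\lambda_i\ge c_0,\qquad \operatorname{trace}W\le Cn. \tag{7}
$$

For z with imaginary part η > 0, write

$$
G=(W-z)^{-1},\qquad \omega_n=-1/m_n,\qquad 
N(z)=n\eta\operatorname{Im}m_n=\sum_i\frac{\eta^2}{|\lambda_i-z|^2},
$$

$$
w_n(z)=\int\frac{d\nu_n(t)}{|1+tm_n|^2}=\int\frac{|\omega_n|^2}{|\omega_n-t|^2}\,d\nu_n(t),\qquad K=\log^6n .
$$

**Lemma 4 (Local averages).** *For large n there is an event of probability at least 1 − n⁻⁴ on which (7) holds and, uniformly over z with |z| ≤ n², η ≥ n⁻² and N(z) ≥ K:*

*(a) Im f′Gf = (1 + o(1)) w_n(z) Im trace G;*

*(b) Ψ_n(ω_n) ≤ 1 + o(1) and ζ_n(ω_n) = z + o(|ω_n|).*

*If J is subcritical, then on the same event:*

*(c) w_n(z) ≤ C for these z, and w_n(z) − w_ν(Re z) → 0 uniformly when z stays bounded and η → 0;*

*(d) max_i (u_i′f)² ≤ CK.*

**Proof.** We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. If v has independent standard normal or random-sign entries and A is a fixed matrix, then for every D,

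$$
|v'Av-\operatorname{trace}A|\le C_D\log n\,\|A\|_F
$$

with probability at least 1 − n^{−D}.

Fix z, and write m = m_n(z), ω = ω_n(z) and ε = log⁻²n. Let G_j and G_{jk} be the resolvents with column j, or columns j and k, deleted. Deleting a column changes the trace of the resolvent by at most 1/η. Also, the squared Frobenius norm of a resolvent is η⁻¹ times the imaginary part of its trace.

Put g_j = Z_j′G_jZ_j/n and g_{k|j} = Z_k′G_{jk}Z_k/n. Outside an event of arbitrarily small polynomial probability, N(z) ≥ K/2 implies, for all j ≠ k,

$$
|g_j-m|+|g_{k|j}-m|+|Z_j'G_{jk}Z_k|/n\le C\varepsilon\operatorname{Im}m. \tag{8}
$$

Since |1 + σm| ≥ σ Im m, replacing m by g_j or g_{k|j} changes 1 + σm by a factor 1 + O(ε).

The Sherman–Morrison formula gives

$$
\frac{Z_j'GZ_j}{n}=\frac{g_j}{1+\sigma_jg_j},\qquad 
Z_j'GZ_k=\frac{Z_j'G_{jk}Z_k}{(1+\sigma_jg_j)(1+\sigma_kg_{k|j})}.
$$

So the diagonal terms of Im f′Gf sum to (1 + O(ε)) w_n n Im m. The matrix of off-diagonal terms a_ja_k Im Z_j′GZ_k has Frobenius norm O(ε) w_n n Im m.

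Multiplying the Z_j by independent random signs changes neither their joint law, nor W, nor (8). Applying the Hanson–Wright inequality to these signs bounds the off-diagonal sum by O(ε log n) w_n n Im m. This is (a).

For (b), start from

$$
1+zm=\frac1n\operatorname{trace}(WG)=\frac1n\sum_j\frac{\sigma_jg_j}{1+\sigma_jg_j}.
$$

Replace g_j by m using (8), and divide by m. This gives

$$
z=\zeta_n(\omega)+O(\varepsilon)\operatorname{Im}\omega\cdot\frac1n\sum_j\frac{\sigma_j|\omega|}{|\omega-\sigma_j|^2}
=\zeta_n(\omega)+O(\varepsilon)\{1+\Psi_n(\omega)\}\operatorname{Im}\omega .
$$

For the last step, a summand is at most 2σ_j²/|ω − σ_j|² if σ_j ≥ |ω|/2, and at most 2 otherwise. Take imaginary parts and use (1) and η > 0. We obtain Ψ_n(ω) ≤ 1 + O(ε), and (b) follows.

For uniformity, apply this argument on a grid whose mesh is a sufficiently large negative power of n. With overwhelming probability, all quantities in (a) and (b) have Lipschitz constants polynomial in n on the stated region, and Im m_n and w_n are bounded below by negative powers of n. The estimates therefore extend from the grid to the whole region.

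By (b) and (6), ω_n stays a fixed distance from a subcritical J. Thus w_n ≤ C. The convergence in (c) follows from (b), Lemma 1 and ν_n → ν.

For (d), note that u_i′f = 0 when λ_i = 0. For λ_i ≥ c₀, the function N(λ_i + iη) is continuous and increasing in η, and is at least n/2 at η = λ₁.

At η = n⁻² it is less than K. Otherwise |ω_n| ≤ 1/(nK), and (b) would give z = o(1), contradicting λ_i ≥ c₀. So we can choose η with N = K. By (a) and (c),

$$
(u_i'f)^2\le\eta\operatorname{Im}f'Gf\le CK. \qquad\square
$$

**Proof of Lemma 2.** Apply Lemma 4(a) at fixed z. Since ‖f‖²/n → 1, we obtain

$$
\frac1n\sum_i(u_i'f)^2\delta_{\lambda_i}\to\mu_\nu\quad\text{weakly in probability.} \tag{9}
$$

Rescale so that y = √τ f + e, with e standard normal and τ = r²/(1 − r²). Let φ̄ be the mean of the weights. Then

$$
\frac1{\sqrt n}\sum_i(\varphi_i-\bar\varphi)(u_i'y)^2
=\frac{\tau}{\sqrt n}\sum_i(\varphi_i-\bar\varphi)(u_i'f)^2+O_P(\sqrt\tau)+\frac1{\sqrt n}\sum_i(\varphi_i-\bar\varphi)(u_i'e)^2 .
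$$

By (9), the first term tends to h∫φ d(μ_ν − ρ). Given X, the last term is asymptotically N(0, 2var_ρφ), by Lindeberg's theorem. Also y′y/n → 1. The same calculation with τ = 0 gives the limit of the critical value, and (2) follows.

The statement about approximate weights follows in the same way, because ρ and μ_ν give arbitrarily small mass to (b, ∞) for large b. □

**Proof of Lemma 3.** Write w = w_ν. The plan is to remove a little white noise from the covariates and add it back continuously. This mixes neighbouring eigenvectors enough to erase the fine structure of the signal.

*Step 1: construction.* Put δ = n^{−1/8}. Let X(0) have independent N(0, Σ − δI) rows, and let X(s) − X(0), 0 ≤ s ≤ δ, be an independent matrix of standard Brownian motions. Then X = X(δ) has the required law.

Let Z_j(s) be the standardized columns of X(s), and put

$$
f_s=\sum_ja_jZ_j(s),\qquad 
\tilde f=\sum_ja_j\Big(\frac{\sigma_j}{\sigma_j-\delta}\Big)^{1/2}Z_j(0).
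$$

Then

$$
E[\tilde f\mid X]=f_\delta,\qquad E\|\tilde f-f_s\|^2=O(\delta n)\quad\text{uniformly in }s. \tag{10}
$$

The difference f̃ − f_δ is independent of X, and has independent normal entries with a common variance of order δ. Let y = √τ f̃ + e, with e standard normal and independent of everything else. For a suitable τ with √n τ → h, the pair (X, y) follows the given alternative, up to the scale of y.

Lemma 4 applies to (X(s), f_s) along every sequence of times s. Indeed H and ν are unchanged, and a slightly enlarged J is still subcritical. So its conclusions hold at each fixed time, with errors uniform in s. The lemma also applies to X(0) and the normalized f̃. Hence, for L = CK, the event

$$
\mathcal A=\{\max_i(u_i(0)'\tilde f)^2\le L\}
$$

has probability tending to one.

*Step 2: the eigenvector diffusion.* The nonzero eigenvalues of W(s) stay distinct and positive, since |n − p| → ∞ (Bru, 1989). Choose their eigenvectors continuously. If p < n, complete them by a basis of the null space that moves without rotation inside that space. We recall Bru's calculation, which also covers this case.

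The martingale parts of u_i′(dW)u_j, for i ≤ j, are mutually orthogonal. For i < j their quadratic variation is (λ_i + λ_j)ds/n.

In Stratonovich form, u_i′∘du_j = u_i′(∘dW)u_j/(λ_j − λ_i) whenever λ_i ≠ λ_j. The right side has no Itô drift, because of this orthogonality and because the drift of W is a multiple of the identity.

The nonzero eigenvalues solve an autonomous equation with locally Lipschitz coefficients, driven by the diagonal terms only. Their path is therefore independent of the normalized off-diagonal terms, which are independent Brownian motions by Lévy's characterization.

Let 𝒢 be the σ-field generated by X(0) and the whole eigenvalue path. Given 𝒢, the coordinates q_i(s) = u_i(s)′f̃ thus satisfy

$$
dq_i=\sum_j\sqrt{c_{ij}}\,q_j\,dB_{ij}-\tfrac12q_i\sum_jc_{ij}\,ds,\qquad 
c_{ij}=\frac{\lambda_i+\lambda_j}{n(\lambda_i-\lambda_j)^2}. \tag{11}
$$

Here c_{ij} = 0 when λ_i = λ_j, the B_{ij} with i < j are independent Brownian motions, and B_{ji} = −B_{ij}. Given 𝒢, the coefficients are continuous deterministic functions on [0, δ].

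Put F_i = q_i² and v_i = E[F_i | 𝒢], and define

$$
(\mathcal L_sb)_i=\sum_jc_{ij}(b_j-b_i),\qquad \mathcal E_s(b)=\sum_{i,j}c_{ij}(b_i-b_j)^2 .
$$

By Itô's formula,

$$
dF_i=(\mathcal L_sF)_i\,ds+2\sum_j\sqrt{c_{ij}}\,q_iq_j\,dB_{ij}.
$$

Hence dv/ds = 𝓛_s v and d‖v‖²/ds = −𝓔_s(v). On 𝒜 it follows that

$$
0\le v_i(s)\le L,\qquad \|v(s)\|\text{ is nonincreasing},\qquad \int_0^\delta\mathcal E_s(v(s))\,ds\le nL^2. \tag{12}
$$

*Step 3: concentration.* In this step we work conditionally on 𝒢, on the event 𝒜. The solution of (11) is q(s) = O(s)q(0), with O(s) orthogonal. For a diagonal sign matrix D, the matrix DO(s)D has the same law as O(s).

So |q_i(s)| is distributed as |Σ_j ±O_{ij}(s)q_j(0)|, with independent random signs. The squared coefficients sum to at most L. The inequalities of Hoeffding and Khintchine give

$$
P(F_i(s)>Lx\mid\mathcal G)\le2e^{-x/2},\qquad \|F_i(s)F_j(s)\|_k\le(4kL)^2, \tag{13}
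$$

where ‖·‖_k is the conditional L^k norm.

For a fixed vector b, let b(s) solve db/ds = −𝓛_s b with b(δ) = b. Then ∫𝓔_s(b(s))ds ≤ ‖b‖². The process b(s)′F(s) is a martingale running from b′v(δ) to b′F(δ). Its quadratic variation is

$$
V=2\int_0^\delta\sum_{i,j}c_{ij}\{b_i(s)-b_j(s)\}^2F_iF_j\,ds .
$$

By (13) and Minkowski's inequality, ‖V‖_k ≤ 32k²L²‖b‖².

Put L′ = L log²n and suppose max|b_i| ≤ L′. Markov's inequality with k = n^{1/5} gives P(V > n^{3/2} | 𝒢) ≤ exp(−n^{1/5}) for large n. The exponential inequality for continuous martingales then yields

$$
P\big(|b'\{F(\delta)-v(\delta)\}|>n^{7/8}\mid\mathcal G\big)\le3\exp(-n^{1/5}). \tag{14}
$$

*Step 4: the conditional means at a typical time.* Let R(s) = Σ_i{v_i(s) − w(λ_i(s))}². We claim that

$$
\frac1\delta\int_0^\delta E[1_{\mathcal A}R(s)]\,ds=o(n). \tag{15}
$$

On 𝒜 we have R(s) ≤ CnL², so the event on which (7) fails at time s can be ignored. Put η = n^{−1/2} and

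$$
p_{ij}=\frac{\eta^2}{(\lambda_i-\lambda_j)^2+\eta^2},\qquad N_i=\sum_jp_{ij}=N(\lambda_i+\mathrm i\eta).
$$

Divide the half-line into intervals of length η. If an interval contains k eigenvalues, each of them has N_i ≥ k/2. Summing over the intervals gives

$$
\sum_ip_{ij}/N_i\le C\quad\text{for every }j. \tag{16}
$$

We treat three classes of indices separately.

(i) *Indices with λ_i = 0.* Here w(0) = 0 and u_i′f_s = 0. By (10) and (12), the expected contribution of these indices is at most L E‖f̃ − f_s‖² = O(Lδn).

(ii) *Indices with λ_i > 0 and N_i < n^{3/8}.* By (7), at most Cn^{15/16} eigenvalues exceed n^{1/16}. Below that value there are O(n^{9/16}) intervals, and each contains fewer than 2n^{3/8} indices of this class. The contribution is therefore O(L²n^{15/16}).

(iii) *The remaining indices.* For any vector b write b̄_i = Σ_j p_{ij}b_j/N_i. Since nη² = 1 and λ_i ≥ c₀, we have p_{ij} ≤ c_{ij}/c₀ for j ≠ i. By Jensen's inequality,

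$$
\sum_{\text{(iii)}}(v_i-\bar v_i)^2\le c_0^{-1}n^{-3/8}\mathcal E_s(v).
$$

By (12), the time average of the right side is O(L²n^{3/4}).

It remains to compare v̄_i with w(λ_i). Let F_i\* = (u_i′f_s)², and let Ω_s be the event of Lemma 4 at time s. At z = λ_i + iη we have F̄_i\* = Im f_s′Gf_s / Im trace G.

So on Ω_s, for indices of class (iii), F̄_i\* − w(λ_i) is bounded, and tends to zero uniformly for bounded λ_i. At most Cn/b eigenvalues exceed a given b. The sum of the squares of these differences is therefore o(n).

Write v̄_i − w(λ_i) = A_i + A_i′, where

$$
A_i=E[\{\bar F_i^*-w(\lambda_i)\}1_{\Omega_s}\mid\mathcal G].
$$

Then |A_i| ≤ C, and Jensen's inequality gives EΣA_i² = o(n). By (10), (16) and P(Ω_s^c) ≤ n⁻⁴,

$$
E\sum_{\text{(iii)}}|A_i'|\le C\,E\sum_j|F_j-F_j^*|+C\,E[(\|f_s\|^2+n)1_{\Omega_s^c}]=O(\sqrt\delta\,n).
$$

On 𝒜 we also have |A_i′| ≤ L + C. Hence E[1_𝒜 Σ(A_i′)²] = O(L√δ n) = o(n). This proves (15).

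*Step 5: the conditional means at the final time.* Put Q = ∫w²dρ. The averages n⁻¹Σ_i w(λ_i(s))² tend to Q in mean, uniformly in s. By (15) and the monotonicity in (12),

$$
\|v(\delta)\|^2\le nQ+o_P(n).
$$

By (9), (10) and (3), n⁻¹Σ_i w(λ_i(δ))F_i(δ) tends to Q in probability. It is dominated by C‖f̃‖²/n, so it also converges in mean. Conditioning on 𝒢 gives Σ_i w(λ_i(δ))v_i(δ) = nQ + o_P(n).

From now on all quantities refer to time δ, and w_i = w(λ_i). We have shown that

$$
\sum_iv_i^2\le nQ+o_P(n),\qquad \sum_iw_iv_i=nQ+o_P(n),\qquad \sum_iw_i^2=nQ+o_P(n). \tag{17}
$$

*Step 6: total variation.* Give the eigenvectors independent random signs, collected in a diagonal matrix D. The vector of scores is then √τ Dq + ẽ, with ẽ standard normal and independent of (D, q, 𝒢).

Work conditionally on 𝒢, on 𝒜. By (13), the event 𝓑 = {max F_i ≤ L′} has probability 1 − o(1). Let Λ₁ be the density, with respect to N(0, I), of the law of the scores restricted to 𝓑. Let Λ₂ be the density of N(0, I + τ diag(w_i)) with respect to N(0, I).

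The likelihood ratios of N(θ, I) and N(θ′, I) have inner product exp⟨θ, θ′⟩ in L²(N(0, I)). Let F′ and 𝓑′ belong to a conditionally independent copy of q. Using cosh x ≤ exp(x²/2), we find

$$
\|\Lambda_1\|^2\le E\Big[1_{\mathcal B}1_{\mathcal B'}\exp\Big(\frac{\tau^2}2\sum_iF_iF_i'\Big)\Bigm|\mathcal G\Big],
$$

$$
\langle\Lambda_1,\Lambda_2\rangle=E\Big[1_{\mathcal B}\exp\Big(\frac{\tau^2}2\sum_iw_iF_i\Big)\Bigm|\mathcal G\Big],\qquad 
\|\Lambda_2\|^2=\prod_i(1-\tau^2w_i^2)^{-1/2}.
$$

Apply (14) to F with b = F′, and to F′ with b = v. On 𝓑′, and outside an event of probability at most 6exp(−n^{1/5}), this gives ΣF_iF_i′ ≤ Σv_i² + 2n^{7/8}. The first integrand never exceeds exp(CL′²), and L′ is a constant times a power of log n. So the exceptional event contributes o(1).

Since nτ² → h², (17) now gives ‖Λ₁‖² ≤ exp(h²Q/2) + o_P(1). In the same way, (14) with b = (w_i) gives ⟨Λ₁, Λ₂⟩ ≥ exp(h²Q/2) − o_P(1). Finally ‖Λ₂‖² → exp(h²Q/2) in probability.

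Hence ‖Λ₁ − Λ₂‖ → 0 in probability, and the conditional total variation distance does too. The eigenvalues are 𝒢-measurable, and Λ₂ depends on 𝒢 only through them. Taking expectations proves the lemma. □

**Proof of Theorem 1.** (a) The laws of the data are unchanged by the map (X, y) ↦ (RX, Ry), for orthogonal R. So we may average an invariant test over R without changing its level or power. By the singular value decomposition, the averaged test is a function of the eigenvalues and the scores, and its value does not depend on the choice of eigenbasis.

By Lemma 3, its power is within o(1) of its power when the scores are conditionally independent N(0, 1 + τw_ν(λ_i)). Consider the null distribution with the same Σ and with var(y₁) = 1 + τ. Under it the eigenvalues have the same law, and the scores are independent N(0, 1 + τ).

By Taylor expansion and Lindeberg's theorem, the log-likelihood ratio of these two laws converges under the null to N(−d²/2, d²), where

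$$
d^2=\lim\frac{\tau^2}{2}\sum_i\{w_\nu(\lambda_i)-1\}^2=\frac{h^2I(\nu)}2 .
$$

The Neyman–Pearson lemma and Le Cam's third lemma give lim sup π_n ≤ Φ(Φ⁻¹(α) + d).

For attainment, let z = λ_i + iη with η = n^{−1/3}. If N(z) < K, the Cauchy–Schwarz inequality gives |m_n(z)|² ≤ K/(nη²) → 0, so ŵ_i is bounded. If N(z) ≥ K, it is bounded by the argument for Lemma 4(c), with ν in place of ν_n.

For bounded λ_i, (7) shows that N(z) is at least a constant times nη², and hence exceeds K. The same argument then gives ŵ_i − w_ν(λ_i) → 0 uniformly. By Lemma 2 and (3), the test has drift d.

(b) Let Ψ(t) < 1. For ε > 0 we have Ψ(t + iε) ≤ Ψ(t). So t + iε = ω(z_ε), where z_ε = ζ(t + iε). As ε ↓ 0, z_ε tends to the real number λ = ζ(t). By (1),

$$
\int\frac{(\operatorname{Im}z_\varepsilon)^2}{|x-z_\varepsilon|^2}\,d\mu_t(x)
=\operatorname{Im}z_\varepsilon\cdot\operatorname{Im}\frac1{t-\omega(z_\varepsilon)}
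=1-\Psi(t+\mathrm i\varepsilon).
$$

It follows that μ_t({λ}) ≥ 1 − Ψ(t) > 0, while ω(λ) = t.

The set of λ at which ω(λ) is real and nonzero is ρ-null. Indeed, near each such point ρ has the density Im(−1/ω)/π, which vanishes on that set. Thus μ_ν has a nonzero part that is singular with respect to ρ.

There are therefore continuous functions φ, with values in [0, 1] and nonconstant under ρ, for which ∫φ dμ_ν stays bounded away from zero while ∫φ dρ is arbitrarily small. Their drifts (2) are arbitrarily large. □

**Proof of Corollary 1.** The functions w_ν − 1, with ν ranging over the probability measures on J, form a compact convex subset of L²(ρ). Its point of least norm satisfies

$$
\langle w_{\nu^*}-1,\;w_\nu-1\rangle\ge I(\nu^*)\quad\text{for all }\nu .
$$

Every sequence of alternatives has a subsequence along which the profiles converge. Lemma 2 therefore gives the lower bound.

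Since J = supp H, there are alternatives whose profiles tend to ν\*. Theorem 1 and the averaging argument of Section 2 give the upper bound. □

**Proof of Corollary 2.** Let y be standard normal, and let X = yθ′ + E, where E is independent of y and has independent N(0, Σ₀) rows. This is the regression model with the stated Σ, β and r².

Let R be a rotation, depending only on y, that takes y to a positive multiple of the vector **1** of ones. Given y, the rows of RX are independent N(θ‖y‖/√n, Σ₀). Their joint law differs from that of a sample from N(θ, Σ₀), in total variation, by at most

$$
\big|\,\|y\|-\sqrt n\,\big|\,(\theta'\Sigma_0^{-1}\theta)^{1/2}=O_P(n^{-1/4}).
$$

Under the regression null, RX is exactly a centred normal sample. So an invariant test of the mean, applied to RX, is an invariant regression test with the same level and the same limiting power. This gives the upper bound. The identity T_φ(X, y) = T_φ(RX, **1**) transfers the lower bounds. □

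**Proof of Corollary 3.** Write ρ = (1 − γ)δ₀ + γρ₊, and put A(ω) = 1 − γ∫σ(σ − ω)⁻¹dH. Since z = ωA(ω), the Stieltjes transform of ρ₊ is

$$
\frac1\gamma\Big(m+\frac{1-\gamma}{z}\Big)=\frac1{A(\omega)}\int\frac{dH(\sigma)}{\sigma-\omega}.
$$

Suppose μ_ν = ρ₊ for some ν on J. By analytic continuation,

$$
A(\omega)\int\frac{d\nu(t)}{t-\omega}=\int\frac{dH(\sigma)}{\sigma-\omega}\qquad\text{for }\omega\notin[\sigma_0,\infty).
$$

But A(0) = 1 − γ > 0, and by assumption A is negative just below σ₀. So A has a zero in (0, σ₀), where the right side is positive. This is a contradiction.

Thus ρ₊ lies outside the weakly compact convex set of the μ_ν. By the separation theorem, there is a bounded continuous ψ with ∫ψ dρ₊ = 0 and ∫ψ dμ_ν ≥ 1 for all ν on J.

Take φ = (1 + κψ)1{λ > c₀/2}, with κ > 0. By (7) and (9), ρ₊ and μ_ν are carried by [c₀, ∞). The drift (2) is therefore at least

$$
\frac{h(1-\gamma+\kappa)}{\sqrt{2\gamma(1-\gamma)+2\gamma\kappa^2\int\psi^2d\rho_+}}.
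$$

For small κ this exceeds d_F by a fixed factor. □

**Proof of Corollary 4.** (a) Use the approximating law of Lemma 3. Since kτ² → 0, the first k scores are within o(1), in total variation, of independent N(0, 1 + τ) variables. The mean square of the other scores is (1 + τ)(1 + O_P(n^{−1/2})).

The numerator of the F-statistic on k components fluctuates on the larger scale k^{−1/2}. The rejection probability therefore tends to α.

(b) Let φ be the indicator of (λ₀, ∞), centred under ρ. Let φ\* be its projection in L²(ρ) on the convex cone generated by the functions w_ν − 1. This cone is closed, because its base is compact and does not contain zero.

The members of the cone are continuous, whereas φ jumps at a point of positive density. Hence ‖φ\*‖ < ‖φ‖. By the defining property of the projection,

$$
\langle\varphi^*,w_\nu-1\rangle\ge\langle\varphi,w_\nu-1\rangle\quad\text{for all }\nu .
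$$

Whenever the right side is positive, φ\* is nonzero and has strictly larger drift (2) than φ. □
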